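# Minimal Null Control Time of Hyperbolic-Parabolic PDE Systems: Strict Feedback Chains and Networks with Commensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimal time in which interconnected scalar transport and diffusion-reaction equations can be steered to zero by boundary inputs. Strict feedback chains are treated with the two types in any order, spatially varying coefficients and nonlocal couplings. Their minimal time is the larger of the total transport time and the time after which the free response has a specific Gevrey regularity. For pointwise couplings with nonnegative or generic gains, the latter is the value of a constrained longest-walk problem. As a result, the minimal time is a staircase function of the diffusion coefficients, can exceed the total transport time by any factor and is NP-hard to compute. For boundary coupled networks with arbitrary topology and several inputs, an exact formula is obtained if the delays are commensurate and the parabolic subsystems satisfy an asymptotic condition, which holds for constant coefficients. If these subsystems are heat equations of commensurate lengths, null controllability is equivalent to two rank tests, and the minimal time is an integer multiple of the common delay.

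## I. Introduction

Backstepping for hyperbolic and parabolic PDEs in series started with delayed parabolic systems [2] and scalar bidirectional couplings [3]. Deutscher, Gehring and Jung [1] identified a general *strict feedback form*, in which an actuated hyperbolic subsystem drives a parabolic one, and assigned any exponential decay rate. Among the problems they raise are other orders of the subsystems, longer chains and arbitrary networks, and stabilization of both types in finite time. All three depend on one question: which interconnections can be brought to rest, and how fast?

Two sources of a positive minimal control time are well known. One is the finite propagation speed of hyperbolic systems [4], [5]. The other is spectral, such as the condensation of parabolic eigenvalues [6]. The thresholds found for mixed systems in [7]–[9] are those of the hyperbolic part. A conservative wave equation driven through a heat equation is not null controllable in any time [10] (see also [8]). The general result in [11] reduces null controllability to the Fattorini–Hautus test, once a time for controllability up to finite-dimensional spaces is known.

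In this paper, a third mechanism is identified, which is caused by loops containing both types of PDEs. An input that has passed through a diffusion can only cancel signals of a certain Gevrey regularity. A singularity circulating in a mixed loop gains a fixed amount of this regularity in each lap. The controller therefore has to wait for a whole number of laps. This leads to the following results for scalar subsystems.

- For strict feedback chains of any length and order, Theorem 1 gives the exact minimal time. For pointwise couplings with nonnegative or generic gains, Theorem 2 reads it off the coupling graph. The order used in [1], with transport before diffusion, is the only one for which the strict feedback form guarantees null controllability.
- For boundary coupled networks with commensurate delays and an asymptotic condition on the parabolic subsystems (Assumption 1), Theorem 3 gives the exact minimal time. No restriction is placed on the topology, the gains or the inputs. For heat equations of commensurate lengths, Theorem 4 makes the formula algebraic.

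Several tools are taken from earlier work. Cutting off a smoothed free response is the flatness method of [12]. The outputs of a single heat equation were characterized in [13], and Lemma 3 is a counterpart for chains. Systems over rings [14], entire-function methods for delay systems [15] and Bézout identities for networks of PDEs of one type [16] underlie Section IV. To the author's knowledge, the lap mechanism and the formulas for the minimal time are new.

Section II states the problem. Chains and networks are treated in Sections III and IV, and Section V contains examples.

*Notation.* Write $\dot x=\partial_tx$, $x'=\partial_zx$ and $s_-=\max(0,-\operatorname{Re}s)$. A hat denotes the Laplace transform, $\sqrt s$ the principal branch and $C$ a generic constant. The relation $a\asymp b$ means $b/C\le a\le Cb$. Signals vanish for $t<0$ and may be complex, since real inputs follow by taking real parts.

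A sufficiently large $\omega>1$, depending only on the system, is used throughout. Let $\Sigma=\{|\arg(s-\omega+1)|\le3\pi/4\}$, let $\Gamma$ be its upward oriented boundary and let $\Omega$ be the closure of its complement. The Hardy space of $\operatorname{Re}s>\omega$ is $H^2$. For $L\ge0$, define

$$\mathcal S^L=\Big\{g\ \Big|\ \hat g\in H^2,\ \int_{\operatorname{Re}s=\omega}|e^{L\sqrt s}\hat g(s)|^2|ds|<\infty\Big\}.$$

Thus, $\mathcal S^0$ is a weighted $L_2$-space, and $\mathcal S^L$, $L>0$, consists of Gevrey functions of order two. A *cut-off* is a compactly supported function with $|\rho^{(k)}|\le C^{k+1}k!^{3/2}$. A *step on* $(t_1,t_2)$ satisfies the same bounds, and equals $0$ near $(-\infty,t_1]$ and $1$ near $[t_2,\infty)$.

## II. Problem formulation

Consider $m$ scalar subsystems on $0<z<1$, $t>0$. Each is either a transport equation, called a *line*, or a diffusion-reaction equation, called a *rod*:

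$$\begin{aligned}
\dot x_i&=\lambda_i(z)x_i'+F_i&&\text{(line)}\\
\dot x_i&=\theta_i(z)x_i''+a_i(z)x_i+F_i,\quad x_i'(0)=q_ix_i(0)&&\text{(rod)}\\
x_i(1)&=v_i,\quad y_i=x_i(0).
\end{aligned}\tag{1}$$

All coefficients are real, $\lambda_i\in C^1[0,1]$ and $\theta_i\in C^2[0,1]$ are positive, and $a_i\in C[0,1]$. The initial conditions (ICs) are $x_i^0\in L_2(0,1)$.

A line has the *delay* $\tau_i=\int_0^1dz/\lambda_i$ and $\ell_i=0$. A rod has the *diffusion length* $\ell_i=\int_0^1dz/\sqrt{\theta_i}$ and $\tau_i=0$. Put $\tau=\sum_i\tau_i$ and $L=\sum_i\ell_i$.

**Definition 1 (Strict feedback chain).** The system (1) is a *chain* with the scalar input $y_0=u$ if

$$v_i=y_{i-1}+\sum_{j\ge i}\Big(k_{ij}y_j+\int_0^1h_{ij}x_j\,dz\Big),\qquad F_i=\sum_{j\ge i}g_{ij}(z)y_j+\sum_{j>i}\mathcal G_{ij}[x_j],\tag{2}$$

where $k_{ij}\in\mathbb R$, $g_{ij},h_{ij}\in L_2(0,1)$ and the $\mathcal G_{ij}$ are bounded operators on $L_2(0,1)$.

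This includes local, Volterra and Fredholm couplings.

**Definition 2 (Network).** The system (1) is a *network* with the input $u(t)\in\mathbb R^r$ if $F_i=0$ and $v=Ky+Bu$ for arbitrary real matrices $K$ and $B$.

After reflecting $z$, this includes boundary coupled heterodirectional systems.

**Definition 3 (Minimal time).** The system is *null controllable in time* $T$ if every IC admits an input $u\in L_2$ such that $u$, the state $x$ and its trace $y$ vanish for $t>T$. The infimum of these times is $T_*\in[0,\infty]$.

In particular, no controller with $L_2$-inputs can settle all ICs before $T_*$.

Let $\mathcal L_i$ be the differential expression in (1). Solving $(s-\mathcal L_i)\hat x_i=h$, $h=x_i^0+\hat F_i$, starting from $z=0$ gives

$$\hat x_i(z)=N_i(z,s)\hat y_i-\int_0^zE_i(z,\zeta,s)h(\zeta)\,d\zeta,\qquad d_i\hat y_i=\hat v_i+f_i[h],\tag{3}$$

with $d_i=N_i(1,\cdot)$ and $f_i[h]=\int_0^1E_i(1,\zeta,\cdot)h(\zeta)d\zeta$. For a line, $N_i=\exp(s\int_0^z d\zeta/\lambda_i)$ and $E_i=N_i(z,s)/(N_i(\zeta,s)\lambda_i(\zeta))$. For a rod, both functions are entire in $s$ and bounded by $C|e^{\ell_i\sqrt s}|$.

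These formulas and the Liouville–Green asymptotics [17] yield

$$d_i(s)=\gamma_ie^{\tau_is+\ell_i\sqrt s}(1+o(1)),\quad\gamma_i>0,\qquad s\to\infty,\ |\arg s|\le3\pi/4.\tag{4}$$

They also show that, for any $\eta>0$ and large $\omega$,

$$|1/d_i|\le\eta,\qquad|\hat y_i-\hat v_i/d_i|\le\eta\|h\|,\qquad\|\hat x_i\|\le\eta(|\hat v_i|+\|h\|)\tag{5}$$

on $\operatorname{Re}s\ge\omega$. For a line, one can take $\eta=C\omega^{-1/2}$. For a rod, (5) holds on all of $\Sigma$ with $\eta=C|s|^{-1/4}$, and its second bound holds with $C|s|^{-3/4}$.

The output $\phi_i$ of the isolated subsystem is given by $\hat\phi_i=f_i[x_i^0]/d_i$. For a line, it ranges over $L_2(0,\tau_i)$. In both cases, $\phi_i\in\mathcal S^0$ and

$$|\hat\phi_i|+|1/d_i|\le Ce^{\tau_is_-}\quad\text{on }\Sigma.\tag{6}$$

By (5), a Neumann series uniquely solves the transformed chain or network in $H^2$ for every IC and every $u\in\mathcal S^0$. Its inverse transform is the weak solution considered below.

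**Lemma 1 (Rest).** If $y_i$ and $F_i$ vanish for $t>T$, then so do $x_i$ and $v_i$.

*Proof.* By (3), $\hat x_i$ and $\hat v_i$ are entire of exponential type and $O(e^{T|s|})$ on the negative real axis. They belong to $H^2$, so the Paley–Wiener theorem [18] gives the claim. ∎

The next lemma is proved in the appendix. It uses the notation $\mathcal I[H](t)=\frac1{2\pi\mathrm i}\int_\Gamma H(s)e^{st}ds$.

**Lemma 2 (Gevrey calculus).** Let $t_0\ge0$.

(a) Multiplication by cut-offs and steps preserves $\mathcal S^L$. If $g\in\mathcal S^L$ vanishes for $t<t_0$, then $e^{t_0s+L\sqrt s}\hat g\in H^2$.

(b) Let $H$ be continuous with $|H|\le Ce^{t_0s_-+C|s|^{1/2}}$ on $\Gamma$, and let $\chi$ be a step on $(t_0,t_1)$. Then $g=\chi\,\mathcal I[H]$ satisfies $|g^{(k)}(t)|\le C^{k+1}k!^{3/2}e^{(\omega-1)t}$ and belongs to every $\mathcal S^L$.

(c) Let $g\in\mathcal S^0$, and let $\hat g$ extend holomorphically to $\Sigma$ with the bound in (b). Then $g=\mathcal I[\hat g]$ on $(t_0,\infty)$. Hence, $\chi g$ belongs to every $\mathcal S^L$.

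## III. Strict feedback chains

### A. General Couplings

Let $G(s)$ be the transfer function of the chain from $u$ to $y_m$.

**Lemma 3 (Attainable outputs).** On $\operatorname{Re}s\ge\omega$, one has $|G|\asymp|e^{-\tau s-L\sqrt s}|$. For zero ICs, the outputs $y_m$ generated by $u\in\mathcal S^0$ are exactly the elements of $\mathcal S^L$ that vanish for $t<\tau$.

*Proof.* For zero ICs, the relations

$$|\hat y_{i-1}|\asymp|d_i\hat y_i|,\qquad\sum_{j\ge i}\big(\|\hat x_j\|+|\hat y_j|\big)\le|\hat y_{i-1}|$$

are shown for $i=m,\dots,1$. The second relation for $i+1$, which is void if $i=m$, gives $\|\hat F_i\|\le C|\hat y_i|$. Here, $C$ depends only on the couplings. For small $\eta$, (5) then yields

$$|\hat v_i|\asymp|d_i\hat y_i|,\qquad|\hat y_i|+\|\hat x_i\|\le C\eta|\hat v_i|.$$

By (2), $|\hat v_i-\hat y_{i-1}|\le C\eta|\hat v_i|$, and both relations follow for $i$.

Multiplying the first relations and using (4) gives the estimate for $G$. Thus, multiplication by $e^{\tau s+L\sqrt s}G$ is an automorphism of $H^2$, and Lemma 2(a) completes the proof. ∎

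Denote by $\xi$ the *free response*, i.e., the output $y_m$ for $u=0$. The *smoothing time* $T_{\rm s}$ is the infimum of all $T\ge0$ such that, for every IC, $\xi$ coincides on $(T,\infty)$ with an element of $\mathcal S^L$.

**Theorem 1 (Minimal time of a chain).** Every chain satisfies

$$T_*=\max(\tau,T_{\rm s}).\tag{7}$$

If $T_*<T_1<T$ and $\chi$ is a step on $(T_1,T)$, then $\hat u=-\widehat{\chi\xi}/G$ defines a null control in time $T$.

*Proof.* Let $\max(\tau,T_{\rm s})<T_1<T$. By Lemma 2(a), $\chi\xi\in\mathcal S^L$, and this signal vanishes for $t<\tau$. By Lemma 3, the stated input belongs to $\mathcal S^0$. It gives $y_m=(1-\chi)\xi$, which vanishes for $t>T$.

Suppose that $y_j$, $j\ge i$, and $x_j$, $j>i$, vanish for $t>T$. Then so does $F_i$. Lemma 1 gives the same for $x_i$ and $v_i$, and (2) gives it for $y_{i-1}$. This induction ends with $y_0=u$ and proves null controllability.

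Conversely, assume null controllability in time $T$. On $(T,\infty)$, the free response is the negative of a forced response. Hence, $T\ge T_{\rm s}$ by Lemma 3.

Suppose that $T<\tau$, and choose a cut-off $\rho\ne0$ supported in $(\tau+T,2\tau)$. By Lemma 3, $y_m=\rho$ is generated from zero ICs. The corresponding solution is smooth in time, because its transform decays rapidly. Take its state at $t=\tau$ as a new IC. Since the input does not affect $y_m$ on $(0,\tau)$, the new output equals $\rho(\cdot+\tau)$ there for every input. It does not vanish on $(T,\tau)$, which is a contradiction. ∎

### B. Pointwise Couplings

Now let only the gains $k_{ij}$ in (2) be nonzero. Then $v=Ky+Bu$ with $K_{i,i-1}=1$ and $K_{ij}=k_{ij}$, $j\ge i$.

A *walk* is a sequence $w=(i_0,\dots,i_k)$, $k\ge0$, with $i_k=m$ and $K_w=\prod_{\nu=1}^kK_{i_\nu i_{\nu-1}}\ne0$. Subsystems may be visited repeatedly. Define

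$$\tau(w)=\sum_{\nu=0}^k\tau_{i_\nu},\qquad\ell(w)=\sum_{\nu=1}^k\ell_{i_\nu}.$$

Call $w$ *rough* if $\ell(w)<L$, and let $T_{\rm w}$ be the supremum of $\tau(w)$ over the rough walks, with $\sup\emptyset=0$.

**Theorem 2 (Walk formula).** A chain with pointwise couplings satisfies $T_*\le\max(\tau,T_{\rm w})$. The equality

$$T_*=\max\Big(\tau,\ \sup\{\tau(w)\mid\ell(w)<L\}\Big)\tag{8}$$

holds if all $k_{ij}\ge0$. For each zero pattern, it also holds for almost all values of the nonzero gains. The right-hand side of (8) is finite if and only if no cycle consisting only of lines lies behind a rod.

*Proof.* The Neumann series for the free response reads

$$\xi=\sum_w\xi_w,\qquad\hat\xi_w=\frac{K_w\hat\phi_{i_0}}{d_{i_1}\cdots d_{i_k}},$$

and converges absolutely in $\mathcal S^0$. On $\operatorname{Re}s\ge\omega$, one has $\operatorname{Re}\sqrt s\ge\sqrt\omega$. Hence, (4) gives for a walk with $k$ steps that is not rough

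$$|e^{L\sqrt s}\hat\xi_w|\le e^{L\sqrt\omega}\big(Ce^{-\sqrt\omega/C}\big)^k|\hat\phi_{i_0}|,$$

with $C$ independent of $\omega$. There are at most $m^k$ such walks. For large $\omega$, the sum over all walks that are not rough therefore belongs to $\mathcal S^L$.

By (6), Lemma 2(c) applies to each $\xi_w$ with $t_0=\tau(w)$. Only finitely many rough walks have a delay below a given bound. This proves $T_{\rm s}\le T_{\rm w}$.

For the reverse inequality, take a rough walk with delay $t^*>0$. Deleting initial rods preserves its delay and roughness, so it may be assumed to start in a line $j$. Suppose that $T_{\rm s}<t^*$. Choose $0<\epsilon<\tau_j$ such that $T_{\rm s}<t^*-2\epsilon$ and no rough walk satisfies $0<|\tau(w)-t^*|\le2\epsilon$.

Let $\phi_j$ be the indicator function of $(\tau_j-\epsilon,\tau_j)$, and let all other ICs be zero. Then $\xi_w$ vanishes for $t<\tau(w)-\epsilon$. Let $g$ be the finite sum of the $\xi_w$ over the rough walks from $j$ with delay $t^*$. Take a cut-off $\rho$ supported in $(t^*-2\epsilon,t^*+\epsilon)$ and equal to one near $[t^*-\epsilon,t^*]$.

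By assumption, $\rho\xi\in\mathcal S^L$. The walks that are not rough, and the rough walks of smaller delay, contribute elements of $\mathcal S^L$ to $\rho\xi$. The rough walks of larger delay contribute zero. Hence, $\rho g\in\mathcal S^L$. Moreover, $(1-\rho)g\in\mathcal S^L$ by Lemma 2(c), so that $g\in\mathcal S^L$.

Let $\ell^*<L$ be the least diffusion length of the walks in $g$. By (4),

$$\hat g=(\alpha+o(1))\,e^{-(t^*-\tau_j)s-\ell^*\sqrt s}\,\hat\phi_j,\qquad\alpha=\sum\frac{K_w}{\gamma_{i_1}\cdots\gamma_{i_k}},$$

where the sum runs over the walks in $g$ with $\ell(w)=\ell^*$. Since $|\hat\phi_j|\asymp1/|s|$ on $\operatorname{Re}s=\omega$, this contradicts $g\in\mathcal S^L$ whenever $\alpha\ne0$.

Each of the countably many $\alpha$ is a nonzero polynomial in the nonzero gains, with positive coefficients. Thus, $T_{\rm s}=T_{\rm w}$ for positive and for almost all gains, and Theorem 1 gives (8).

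Finally, a cycle of lines behind a rod can be traversed arbitrarily often by a walk that never meets this rod. Such a walk, continued directly to $m$, is rough, so $T_{\rm w}=\infty$. If there is no such cycle, a walk containing a cycle of lines must pass every rod afterwards and is not rough. A rough walk then visits rods a bounded number of times, with at most $m$ consecutive lines. Hence, $T_{\rm w}<\infty$. ∎

**Corollary 1 (Admissible orders).** A given sequence of subsystems is null controllable in finite time for all couplings (2) if and only if no line comes after a rod. In this case, $T_*=\tau$.

*Proof.* If a line $i$ comes after a rod, the single coupling $k_{ii}>0$ gives $T_*=\infty$ by Theorem 2.

Otherwise, the rods form a chain of their own, whose input lies in $\mathcal S^0$. Its forced response is in $\mathcal S^L$ by Lemma 3. The transform of its free response is bounded and holomorphic on $\Sigma$, because (5) holds there for rods. Lemma 2(c) gives $T_{\rm s}=0$. Without rods, $L=0$ and again $T_{\rm s}=0$. ∎

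## IV. Networks of arbitrary topology

### A. Minimal Time

Let $\mathcal E$ be the ring of complex polynomials in the functions $d_i(s)$ of the rods. Its elements are entire and $O(e^{C|s|^{1/2}})$. Let $\mathbb F$ be its field of fractions.

**Assumption 1 (Networks).**

(i) The delays are commensurate. After subdividing the lines and scaling time, all $m_{\rm h}$ lines have delay one.

(ii) Every nonzero $b\in\mathcal E$ satisfies $b(s)=(\alpha+o(1))s^\kappa e^{l\sqrt s}$ as $s\to\infty$ in $|\arg s|\le3\pi/4$, for some $\alpha\ne0$ and real $\kappa,l$.

**Remark 1.** By (4), condition (ii) holds for arbitrary spatially varying coefficients if the diffusion lengths are rationally independent. It also holds for arbitrary rods with constant coefficients. In that case, $b$ is a finite sum of terms $e^{l\sqrt s}b_l(s^{-1/2})$ with $b_l$ holomorphic at zero, and the largest $l$ with $b_l\not\equiv0$ dominates. ◁

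Let $\mathcal O\subset\mathbb F$ be the ring of elements with a finite limit as $s\to\infty$ in this sector. By (ii), it contains $b$ or $1/b$ for every nonzero $b\in\mathbb F$. Hence, every matrix over $\mathcal O$ has an entry dividing all others, and can be diagonalized by row and column operations that are invertible over $\mathcal O$.

With $Y=\operatorname{col}(y,u)$, $D=\operatorname{diag}(d_i)$ and $f=\operatorname{col}(f_i[x_i^0])$, the network reads

$$P(s)\hat Y=f,\qquad P=[\,D-K\quad -B\,].\tag{9}$$

By Lemma 1, null controllability in time $T$ means that (9) has, for every IC, a solution $Y\in\mathcal S^0$ vanishing for $t>T$.

Write $\delta=e^s$, and mark lines and rods by the indices h and p. Put $W=(D_{\rm p}-K_{\rm pp})^{-1}$, which is $O(e^{-|s|^{1/2}/C})$ on $\Sigma$. Then (9) is equivalent to

$$(\delta I-\tilde A)\hat y_{\rm h}-\tilde B\hat u=f_{\rm h}+K_{\rm hp}Wf_{\rm p},\qquad\hat y_{\rm p}=W(K_{\rm ph}\hat y_{\rm h}+B_{\rm p}\hat u+f_{\rm p}),\tag{10}$$

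where $\tilde A=K_{\rm hh}+K_{\rm hp}WK_{\rm ph}$ and $\tilde B=B_{\rm h}+K_{\rm hp}WB_{\rm p}$ are matrices over $\mathcal O$.

Two quantities, both possibly infinite, determine $T_*$. The *lap number* is

$$n_\infty=\min\{n\ge0\mid\tilde A^n\mathcal O^{m_{\rm h}}\subset\mathcal R_n\},\qquad\mathcal R_n=\sum_{k<n}\tilde A^k\tilde B\,\mathcal O^r.\tag{11}$$

This is the deadbeat index of $(\tilde A,\tilde B)$ when the inputs must stay bounded at high frequencies.

The *Bézout time* $T_{\rm B}$ is the infimum of all $T\ge0$ such that, for every $\omega$, $P$ has a right inverse $S$ that is holomorphic near $\Omega$ and satisfies $|S|\le Ce^{Ts_-}$ on $\Omega$. It only involves a sector around the negative real axis.

**Theorem 3 (Minimal time of a network).** Under Assumption 1,

$$T_*=\max(n_\infty,T_{\rm B}).\tag{12}$$

*Proof.* In Steps 1 and 2, let the network be null controllable in time $T$.

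*Step 1: $T\ge T_{\rm B}$.* Choose a smooth $h$ with $h=0$ near $z=0$ and $h(1)=-1$. Applying (3) to $\hat x_i=h$ gives

$$sf_i[h]-f_i[\mathcal L_ih]=1.$$

Let $Y^a$ and $Y^b$ be null controlled solutions for the ICs $h$ and $\mathcal L_ih$ in subsystem $i$, with all other ICs zero. Then $P(s\hat Y^a-\hat Y^b)$ is the $i$th unit vector. Collecting these columns yields an entire $S$ with

$$PS=I,\qquad|S|\le C(1+|s|)e^{Ts_-}.\tag{13}$$

Since $|s|\le C(1+s_-)$ on $\Omega$, this implies $T_{\rm B}\le T$.

*Step 2: $T\ge n_\infty$.* Put $n=\lfloor T\rfloor$, and suppose that $\tilde A^ne\notin\mathcal R_n$ for a unit vector $e$. Diagonalizing $[\tilde B\ \cdots\ \tilde A^{n-1}\tilde B]$ yields a row $\psi$ such that

$$b=\psi\tilde A^ne\ne0,\qquad b_k=\psi\tilde A^k\tilde B=o(b),\quad k<n,\quad s\to\infty.$$

After multiplying $\psi$ by a common denominator, all $\psi\tilde A^k$, $k\le n$, and all $b_k$ have entries in $\mathcal E$.

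Choose an IC with $\phi_{\rm h}=\phi e$, $\phi\in L_2(0,1)$, and zero rod states. Multiplying (10) by $\psi\sum_{k<n}\delta^{n-1-k}\tilde A^k$ gives the identity of entire functions

$$\psi(\delta^nI-\tilde A^n)\hat y_{\rm h}=\sum_{k<n}\delta^{n-1-k}b_k\hat u+\sum_{k<n}\delta^{n-k}\psi\tilde A^ke\,\hat\phi.\tag{14}$$

The Taylor coefficients of an element $b$ of $\mathcal E$ are bounded by $C^{j+1}/j!^2$. Hence, for a cut-off $\rho$, the series $b^*\rho=b(-\partial_t)\rho$ converges and does not enlarge the support.

Let $\rho$ be supported in $J=(T-n,1)$. Multiply (14) by $\hat\rho(-s)$ and integrate along the imaginary axis. For $t\in J$, one has $y_{\rm h}(t+n)=0$, $y_{\rm h}(t)=\phi(t)e$ and $\phi(t+n-k)=0$ for $k<n$. Parseval's formula therefore gives

$$\Big|\int_J\phi\;b^*\rho\,dt\Big|\le\|u\|\sum_{k<n}\|b_k^*\rho\|.$$

Such a $u$ exists for every $\phi$. By the uniform boundedness principle,

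$$\|b^*\rho\|\le C\sum_{k<n}\|b_k^*\rho\|\tag{15}$$

for all cut-offs supported in $J$.

Insert $\rho=e^{\mathrm i\nu t}\rho_0$ with a fixed $\rho_0\ne0$, and let $\nu\to\infty$. Plancherel's theorem and Assumption 1 give $\|b^*\rho\|\ge e^{-C\sqrt\nu}$. For any $\epsilon>0$, one has $|b_k|\le\epsilon|b|$ outside a bounded part of the imaginary axis. On that bounded part, $\hat\rho=O(e^{-\nu^{2/3}/C})$. Thus, $\|b_k^*\rho\|=o(\|b^*\rho\|)$, contradicting (15). Hence, $n_\infty\le n\le T$.

For the converse, put $n=n_\infty$ and let $\max(n,T_{\rm B})<T_1<T$.

*Step 3: Removing the singularities.* By (11), there are matrices $U_k$ over $\mathcal O$ such that the recursion $X_0=I$, $X_{k+1}=\tilde AX_k+\tilde BU_k$ ends with $X_n=0$. A telescoping sum shows that

$$(\delta I-\tilde A)\sum_{k<n}\delta^{-k-1}X_k-\tilde B\sum_{k<n}\delta^{-k-1}U_k=I.$$

Together with (10), this defines a right inverse $R$ of $P$ with coefficients in $\mathcal O$. The columns of $R$ acting on $f_{\rm h}$ contain only the powers $\delta^{-1},\dots,\delta^{-n}$. Those acting on $f_{\rm p}$ contain only $\delta^0,\dots,\delta^{-n}$ and have the right factor $W$.

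Put $\hat Y^1=Rf$. One has $\delta^{-1}f_{\rm h}=\hat\phi_{\rm h}$ and $Wf_{\rm p}=WD_{\rm p}\hat\phi_{\rm p}$ with $WD_{\rm p}$ bounded. For large $\omega$, it follows that $Y^1\in\mathcal S^0$ and that $\hat Y^1$ is holomorphic and $O(e^{ns_-})$ on $\Sigma$. By Lemma 2(c),

$$Y^1=\mathcal I[\hat Y^1]\quad\text{on }(n,\infty).\tag{16}$$

*Step 4: Removing the analytic tail.* Regard $\delta$ as an indeterminate. The columns of $\delta^n(I-RP)$ span $\ker P$ over $\mathbb F(\delta)$. They are polynomials of degree at most $n$, by the structure of $R$ and because only the line rows of $P$ contain $\delta$.

By Forney's theorem [19], a subspace with a polynomial basis of degree at most $n$ has such a basis with a polynomial left inverse, namely a minimal basis. After clearing denominators, there are therefore an $(m+r)\times r$ matrix $Z$ over $\mathcal E[\delta]$ and a matrix $Z^{\rm L}$ over $\mathbb F[\delta]$ with

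$$PZ=0,\qquad Z^{\rm L}Z=I,\qquad\deg_\delta Z\le n.$$

Enlarge $\omega$ so that the coefficients of $Z^{\rm L}$ are holomorphic and $O(e^{C|s|^{1/2}})$ on $\Sigma$. Then take a holomorphic right inverse $S=O(e^{T_1s_-})$ on $\Omega$.

On $\Gamma$, the vector $\hat Y^1-Sf$ lies in $\ker P(s)$, which is the range of $Z(s)$. Hence, $H=\delta^nZ^{\rm L}(\hat Y^1-Sf)$ satisfies

$$\delta^{-n}ZH=\hat Y^1-Sf,\qquad|H|\le Ce^{(T_1-n)s_-+C|s|^{1/2}}\quad\text{on }\Gamma.$$

Let $g=\chi\,\mathcal I[H]$ with a step $\chi$ on $(T_1-n,T-n)$. Expand $\delta^{-n}Z=\sum_{k=0}^n\sum_{j\ge0}Z_{kj}s^je^{-ks}$ and put

$$Y^2(t)=\sum_{k=0}^n\sum_{j\ge0}Z_{kj}\,g^{(j)}(t-k).$$

Since $|Z_{kj}|\le C^{j+1}/j!^2$, Lemma 2(b) shows that this series converges in $\mathcal S^0$. Its transform is $\delta^{-n}Z\hat g$, so $P\hat Y^2=0$.

For $t>T$, the step equals one near all $t-k$. Dominated convergence then gives

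$$Y^2=\mathcal I[\delta^{-n}ZH]=\mathcal I[\hat Y^1]-\mathcal I[Sf].$$

The last term vanishes for $t>T_1$ by Cauchy's theorem in $\Omega$. In view of (16), $Y=Y^1-Y^2$ solves (9) and vanishes for $t>T$. ∎

### B. Rank Tests

Consider the conditions

$$\operatorname{rank}P(s)=m\quad\text{for all }s\in\mathbb C,\tag{17}$$

$$\operatorname{rank}[\,\delta I-K_{\rm hh}\quad B_{\rm h}\,]=m_{\rm h}\quad\text{for all }\delta\ne0.\tag{18}$$

The first is the Fattorini–Hautus test. The second is the deadbeat controllability of the network that remains when all rods are deleted.

**Lemma 4 (Common factors).** Let $\Phi\in\mathcal E[\delta]$ have degree $d\ge1$ and a nonzero constant coefficient, and let $0\ne b\in\mathcal E$. Then $b/\Phi|_{\delta=e^s}$ is not entire.

*Proof.* An entire quotient of functions of exponential type is of exponential type. Its indicator $h$ is the support function of a nonempty compact set [18]. Since $\sqrt2+e^{3\pi\mathrm i/4}+e^{-3\pi\mathrm i/4}=0$, this requires

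$$\sqrt2\,h(0)+h(3\pi/4)+h(-3\pi/4)\ge0.$$

However, Assumption 1 gives $h(0)=-d$ and $h(\pm3\pi/4)=0$. ∎

**Lemma 5 (Finite lap number).** Let Assumption 1 and (17) hold. Then $n_\infty<\infty$ if and only if (18) holds.

*Proof.* Letting $s\to\infty$ in the inclusion (11) shows that the range of $K_{\rm hh}^n$ is reachable for $(K_{\rm hh},B_{\rm h})$. This gives (18).

For the converse, it is first shown that the uncontrollable part of $(\tilde A,\tilde B)$ over $\mathbb F$ is nilpotent. Its characteristic polynomial divides all maximal minors of $[\delta I-\tilde A\ \ \tilde B]$, and by (10) all those of $P$. If it were not a power of $\delta$, clearing denominators would give $\Phi$ and $b$ as in Lemma 4, with $\Phi$ dividing $b$ times each minor in $\mathcal E[\delta]$. By (17), $b/\Phi|_{\delta=e^s}$ would then be entire, which is impossible.

By the Cayley–Hamilton theorem, $\mathcal R=\mathcal R_{m_{\rm h}}$ is $\tilde A$-invariant. The nilpotency just shown provides $0\ne\beta\in\mathcal O$ with $\beta\tilde A^{m_{\rm h}}\mathcal O^{m_{\rm h}}\subset\mathcal R$.

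By (18), $K_{\rm hh}+B_{\rm h}Q$ is nilpotent for some constant $Q$. Hence, $(\tilde A+\tilde BQ)^{m_{\rm h}}=O(e^{-|s|^{1/2}/C})$, and $(\tilde A+\tilde BQ)^n$ has entries in $\beta\mathcal O$ for large $n$. The columns of $\tilde A^n-(\tilde A+\tilde BQ)^n$ lie in $\mathcal R$. Therefore, $\tilde A^{m_{\rm h}+n}\mathcal O^{m_{\rm h}}\subset\mathcal R$. ∎

**Corollary 2 (Null controllability).** Under Assumption 1, $T_*<\infty$ if and only if (18) holds and the maximal minors $P_j$ of $P$ satisfy $\sum_j|P_j(s)|\ge e^{-C|s|}/C$ on $\mathbb C$.

*Proof.* Necessity follows from (13), the Cauchy–Binet formula and Lemma 5. Conversely, Hörmander's theorem [20] states that entire functions of exponential type with this lower bound satisfy $\sum_jP_jS_j=1$ with entire $S_j$ of exponential type. Cramer's rule then gives $T_{\rm B}<\infty$, and Lemma 5 gives $n_\infty<\infty$. ∎

### C. Commensurate Diffusion Lengths

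Let the rods be heat equations, i.e., $\theta_i$ is constant and $a_i=q_i=0$, and let all $\ell_i$ be integer multiples of some $\ell>0$. Then $d_i=\cosh(\ell_i\sqrt s)$ is a Chebyshev polynomial in $c=\cosh(\ell\sqrt s)$. Hence, $P=P(\delta,c)$ is a polynomial matrix in two variables.

**Theorem 4 (Quantized minimal time).** Consider a network of unit delay lines and heat equations of commensurate lengths. It is null controllable in finite time if and only if (17) and (18) hold. In this case, there is a monic polynomial $\mu$ of least degree such that

$$P(\delta,c)V(\delta,c)=\mu(\delta)I\tag{19}$$

for some polynomial matrix $V$. If $n_0$ is the order of $\mu$ at $\delta=0$, then

$$T_*=\max(n_\infty,n_0)\in\mathbb N_0.$$

*Proof.* Necessity follows from Corollary 2. By Theorem 3 and Lemma 5, it remains to show that (17) implies (19) and $T_{\rm B}=n_0$.

*Step 1: Existence of $\mu$.* By (17), an irreducible common factor of the maximal minors has no zero on the curve $(e^s,c(s))$. It is not of the form $c-c_0$, because $c(s)$ takes every value. By Lemma 4, applied to the ring $\mathbb C[c]$ with $b=1$, it is therefore a constant multiple of $\delta$.

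Consequently, the minors have only finitely many common zeros with $\delta\ne0$. By the Nullstellensatz, their ideal contains a nonzero polynomial in $\delta$ alone. Cramer's rule gives (19).

*Step 2: $T_{\rm B}\le n_0$.* Since $e^s\to0$ as $s\to\infty$ in $\Omega$, the right inverse $S_0=V/\mu$ has finitely many poles in $\Omega$. It is $O(e^{n_0s_-+C|s|^{1/2}})$ at infinity.

By (17), $P$ has a holomorphic right inverse near each pole. Hermite interpolation yields a polynomial matrix $S_1(s)$ such that $I-PS_1$ vanishes there to the order of the pole. Then

$$S=S_1+S_0(I-PS_1)\tag{20}$$

is a holomorphic right inverse with a bound of the same form.

*Step 3: $T_{\rm B}\ge n_0$.* Assume $n_0\ge1$, and let $M$ be the cokernel of $P$ over $\mathbb C[\delta,c]$. By minimality of $\mu$, the class of $(\mu/\delta)e$ in $M$ is nonzero for some unit vector $e$. Its annihilator contains $\delta$, and thus lies in a maximal ideal $(\delta,\tilde c)$ with $\tilde c=c-c_0$.

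By Krull's intersection theorem, this class is not in $(\delta^N,\tilde c^N)M$ for some $N$. Hence,

$$\delta^{n_0-1}e\notin P\Lambda^{m+r},\qquad\Lambda=\mathbb C[\delta,\tilde c]/(\delta^N,\tilde c^N).$$

Every linear functional on $\Lambda^m$ maps $v$ to the coefficient of $(\delta\tilde c)^{N-1}$ in $\Psi v$, for a row $\Psi$ of degree less than $N$ in each variable. A separating functional thus gives $\Psi P=0$ and $\delta^{n_0-1}\Psi e\ne0$ over $\Lambda$. As polynomial identities, this means

$$\Psi P=\delta^N\Psi_1+\tilde c^N\Psi_2,\qquad\Psi e=\delta^d\big(\psi_0(\tilde c)+\delta\psi_1\big),$$

with $d\le N-n_0$, $\psi_0\ne0$ and $\deg\psi_0<N$.

Suppose that $S=O(e^{Ts_-})$, $T<n_0$, is a holomorphic right inverse on $\Omega$. Then $\Psi e=\Psi PSe$ gives

$$\psi_0(\tilde c)=-\delta\psi_1+\delta^{N-d}\Psi_1Se+\tilde c^N\delta^{-d}\Psi_2Se.\tag{21}$$

Choose $\sigma_0$ with $\cosh\sigma_0=c_0$, and substitute $s=(\sigma+2\pi\mathrm ik)^2/\ell^2$ with $\sigma$ in a small disc around $\sigma_0$. Then $\tilde c=\cosh\sigma-c_0$ does not depend on the integer $k$. For large $k$, these points lie in $\Omega$, and $\operatorname{Re}s\to-\infty$ uniformly.

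Let $j<N$ be the order of $\psi_0$ at zero. Integrate (21) against $\tilde c^{-j-1}d\tilde c$ along the boundary of the disc. The left-hand side gives a nonzero constant. On the right-hand side, the first two terms tend to zero as $k\to\infty$, because $N-d>T$. The last term gives a holomorphic integrand and contributes nothing. This contradiction completes the proof. ∎

## V. Examples

**Staircase.** Consider the chain line–rod–line–rod with the single coupling $k_{34}>0$. As in [1], the input acts on a hyperbolic subsystem. The walk that passes $n$ times through subsystems 3 and 4 is rough if and only if $n\ell_4<\ell_2+\ell_4$. Theorem 2 gives

$$T_*=\max\big(\tau_1+\tau_3,\ \tau_3\lceil\ell_2/\ell_4\rceil\big).$$

For $\tau_1=\tau_3=\theta_2=1$, this is $10$ if $\theta_4=100$ and $11$ if $\theta_4=101$. These values hold for arbitrarily small $k_{34}>0$, whereas $k_{34}=0$ gives $T_*=2$.

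**Knapsack problem.** Let positive integers $b,p_1,\dots,p_N,l_1,\dots,l_N$ be given. Start a chain with a rod of length $b$ and a line of delay $(b+\sum_kl_k)\max_kp_k$. For each $k$, append a line of delay $p_k$ and a rod of length $l_k$, whose output is fed back to this line with gain one.

Rough walks starting behind the first line have a delay below $\tau$. A walk starting in the first line makes $n_k\ge0$ additional laps in loop $k$. Hence,

$$T_*=\tau+\max\Big\{\sum_kn_kp_k\ \Big|\ n_k\in\mathbb N_0,\ \sum_kn_kl_k<b\Big\}.$$

This is the unbounded knapsack problem [21]. Computing $T_*$ from binary encoded data is therefore NP-hard, even for constant coefficients and gains in $\{0,1\}$.

**Parabolic-hyperbolic system.** Let a rod drive the line $\dot x_2=x_2'+g(z)y_2$. With $g$ extended by zero, the free response satisfies

$$\hat\xi=\hat\phi_2+e^{-s}\hat\phi_1+\hat g\hat\xi.$$

If $g$ is a cut-off, the last term belongs to every $\mathcal S^L$. Lemma 2(c) and Theorem 1 then give $T_*=1$.

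If $g=g_0\ne0$ is constant on $[0,1]$, take $\phi_1=0$ and let $\phi_2$ be the indicator function of $(0,\frac12)$. Then

$$\hat\xi=(1-e^{-s/2})\sum_{n\ge0}\frac{(-g_0)^ne^{-ns}}{(s-g_0)^{n+1}},$$

so the $n$th derivative of $\xi$ jumps at $t=n$. Hence, $T_*=\infty$, although the system is in strict feedback form and has no boundary reflection.

**Two parallel loops.** Let an actuated heat equation of length $\ell_0$ feed two unit delay lines. Line $j$ drives a heat equation of length $\ell_j$, $\ell_1<\ell_2$, whose output returns to this line with gain $k_j\ne0$. This network is not a chain.

Condition (17) means that $\Delta_j=e^sd_j-k_j$, $j=1,2$, have no common zero, which is assumed. Up to sign, $\Delta_1$ is a maximal minor of $P$, and it tends to $-k_1$ in $\Omega$. Cramer's rule and (20) give $T_{\rm B}=0$.

Furthermore, $\tilde A=\operatorname{diag}(k_1/d_1,k_2/d_2)$ and $\tilde B=\operatorname{col}(1,1)/d_0$. Comparing ranks shows $n_\infty\ge2$, and

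$$\mathcal R_n=\{v/d_0\mid v\in\mathcal O^2,\ d_1(v_1-v_2)\in\mathcal O\},\qquad n\ge2.$$

Thus, the inclusion in (11) holds if and only if $(n-1)\ell_1\ge\ell_0$. Theorem 3 gives $T_*=1+\lceil\ell_0/\ell_1\rceil$.

## VI. Concluding Remarks

Once a diffusion precedes a transport equation, the strict feedback form no longer guarantees null controllability, and the transport times no longer determine the minimal time. The formulas above bound the settling time of every finite-time design for these systems.

The inputs constructed here are computed from the initial state. Their realization by a backstepping feedback is not addressed, nor is the limit case $T=T_*$. Exact times also remain open for general networks with incommensurate delays, for couplings through the flux $x_i'(1)$, and for the vector-valued subsystems of [1] with two-way in-domain couplings.

## Appendix

**Proof of Lemma 2.** Repeated integration by parts shows that a cut-off satisfies $|\hat\rho(\mathrm i\nu)|\le Ce^{-|\nu|^{2/3}/C}$. If it is supported in $[0,\epsilon]$, then $|\hat\rho(s)|\le Ce^{\epsilon s_--|s|^{2/3}/C}$ on $\mathbb C$.

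(a) On $\operatorname{Re}s=\omega$, multiplication by $\rho$ is a convolution with $\hat\rho(\mathrm i\,\cdot)/2\pi$. Since $|\sqrt{s_1}-\sqrt{s_2}|\le|s_1-s_2|^{1/2}$ on this line, Young's inequality shows that it preserves $\mathcal S^L$. On $t\ge0$, a step is one minus a cut-off.

For the second claim, $e^{t_0s}\hat g\in H^2$, and $e^{-L\sqrt s}$ is a bounded outer function. Their quotient has boundary values in $L_2$, so it belongs to $H^2$ by Smirnov's theorem [22].

(b) Parametrize $\Gamma$ by $s=\omega-1+\varrho e^{\pm3\pi\mathrm i/4}$. Uniformly for $t$ in the support of $\chi$,

$$|s^kH(s)e^{st}|\le Ce^{(\omega-1)t}(\omega+\varrho)^ke^{-\varrho/C}.$$

Integration gives $|\partial_t^k\mathcal I[H]|\le C^{k+1}k!\,e^{(\omega-1)t}$, and Leibniz's rule gives the bound for $g$. Integration by parts then yields $|\hat g|\le Ce^{-|s|^{2/3}/C}$ on $\operatorname{Re}s\ge\omega$.

(c) Let $\rho$ be a cut-off supported in $[0,\epsilon]$. For $t>t_0+\epsilon$, the bound on $\hat\rho$ allows the inversion contour for $\rho*g$ to be moved to $\Gamma$. This gives $\rho*g=\rho*\mathcal I[\hat g]$ there. Letting $\rho$ run through an approximate identity proves the claim. ∎
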